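# Matching and mixing by conditioning: Short proofs for the edgelighter error model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Levin, Zhao and Lyzinski studied graph matching when a random walker, the edgelighter, resamples the vertex pairs that it crosses. For an Erdős–Rényi graph, they showed that anonymization and mixing both take $\Theta(n^2\log n)$ steps. For an unbalanced stochastic block model, they showed that one community is anonymized before the noise mixes. We give short proofs of all three of their theorems by conditioning on the walker's path. The only concentration inequality used is Chernoff's bound for independent indicators, and no separation distances, renewal processes or eigenvalues are needed. The conclusions are also stronger. In particular, matching recovers every vertex of the Erdős–Rényi graph at any time $t\le cn^2\log n$ with $c<1/4$.

## 1 Introduction

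Comparing two networks on the same set of entities requires knowing which vertex in one corresponds to which vertex in the other. Graph matching estimates this correspondence from the edges. When noise acts independently on different vertex pairs, the limits of this approach are well understood [2, 9, 11].

Li, Levin, Zhao and Lyzinski [8] introduced a dependent noise model driven by a random walk. Their main result, Theorems 1 and 2 of [8], places the loss of matchability of an Erdős–Rényi graph at time $\Theta(n^2\log n)$, which is also the order of the mixing time. Their Theorem 3 separates these two times in a block model. We know of no other proofs of these results.

We reprove all three theorems with their stated error bounds, using no result from [8]. Once the walker's path is fixed, the noise acts independently on different pairs or blocks. This allows the following replacements.

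| Result | Argument in [8] | Argument here |
|---|---|---|
| Matchability | Comparison with an auxiliary walk, then McDiarmid's inequality over the whole history | Chernoff's bound |
| Anonymization | Construction of many well-separated permutations | One random relabeling |
| Block model | A renewal process and the spectrum of the Johnson graph | A two-step estimate and a coupling |
| Lower bounds on mixing | Separation distance, reversibility and cover times | A consequence of matchability, or disjoint supports |

The saving is modest for matchability, whose proof in [8] is already short, and is largest in the other three rows.

Several ingredients are borrowed. The union bound over permutations, grouped by the number of moved vertices, is standard [2, 9] and is also used in [8]. Splitting a dependent sum into independent classes goes back to Hoeffding [5, 6]; compare [10] for graph matching. Treating alternate steps of the walk as independent pairs appears in [4] and [8]. The symmetry behind anonymization is the one identified in [8]. Our coupling is an instance of path coupling [1] for the Bernoulli–Laplace chain, for which sharper results are known [3].

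### 1.1 Notation

Let $V=[n]$. A *pair* is an element of $\binom V2$. We identify a graph with its adjacency matrix $A$ and write $A_e\in\{0,1\}$ for the state of the pair $e$. Logarithms are natural.

Asymptotic notation refers to $n\to\infty$. Implied constants, and the meaning of "large $n$", depend only on parameters declared fixed. In particular, they never depend on the time, a permutation or a set of pairs.

### 1.2 The Graph Matching Problem

**Definition 1.** For graphs $A,B$ on $V$ and a permutation $\sigma$ of $V$ with matrix $P$, let
$$
f_{A,B}(\sigma)=\sum_{e\in\binom V2}A_eB_{\sigma(e)}=\tfrac12\operatorname{Tr}(APBP^T).
$$
We call $\sigma$ *optimal* if it maximizes $f_{A,B}$. It *moves* a vertex or pair $x$ if $\sigma(x)\ne x$.

The true alignment is always the identity, $\mathrm{id}$.

### 1.3 Random Graph Models

In $\operatorname{ER}(n,p)$, each pair is an edge independently with probability $p$.

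In the stochastic block model (SBM), $V$ is partitioned into communities $V_1,\dots,V_K$ of sizes $n_1,\dots,n_K$. For $i\le j$, *block* $(i,j)$ is the set of pairs with one end in $V_i$ and the other in $V_j$. Each such pair is an edge independently with probability $\Lambda_{i,j}$.

### 1.4 Markov Error Model

The theorems of [8] concern switching probabilities satisfying $1-q_1=q_2=q$. In that case the model has the following description.

**Definition 2 (Standard edgelighter walk).** Let $L_0,L_1,\dots$ be independent uniform vertices, independent of the initial graph $A_0$. If $L_{s-1}\ne L_s$, step $s$ *crosses* the pair $\{L_{s-1},L_s\}$ and replaces its state by a fresh $\operatorname{Bern}(q)$ variable. Nothing else changes. We write $A_t$ for the graph after $t$ steps and $U_t$ for the set of pairs not crossed in those steps.

## 2 Mixing and Matching

The mixing time is the first time at which the chain $(L_t,A_t)$, from every starting state, is at total variation distance less than $1/4$ from stationarity. We compare it with the following notions from [8].

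**Definition 3.** Fix $\alpha,\beta\in(0,1)$.

1. Random graphs $A,B$ are *$\alpha$-matchable* if, with probability $1-o(1)$, every $\sigma$ moving at least $n^\alpha$ vertices has $f_{A,B}(\sigma)<f_{A,B}(\mathrm{id})$.
2. A set $S\subseteq V$ is *$\beta$-anonymized* if the probability that every optimal permutation moves at most $|S|^\beta$ vertices of $S$ is $o(1)$. When $S=V$, we say that the graphs are $\beta$-anonymized.

Both anonymization theorems come from one lemma, proved in Appendix 6.1. For a permutation $\pi$, define the relabeled graph $B^\pi$ by $B^\pi_{\pi(e)}=B_e$.

**Lemma 1.** *Let $S\subseteq V$ have size $s$. Suppose that $(A,B^\pi)$ has the same law as $(A,B)$ for every $\pi$ fixing all vertices outside $S$. Then, for each integer $0\le r\le s$,*
$$
\mathbb P[\text{every optimal permutation moves at most }r\text{ vertices of }S]\le\frac1{(s-r)!}.
$$

## 3 Mixing and matching for Erdős–Rényi graphs

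Fix $p,q\in(0,1)$, let $A_0\sim\operatorname{ER}(n,p)$, and run the standard walk. Write $f=f_{A_0,A_t}$. Theorems 1 and 2 of [8] take $q=p$.

We first show that the walk leaves part of any large set of pairs untouched. The proof is in Appendix 6.2.

**Lemma 2.** *Fix $c,\gamma$ with $0<2c<\gamma<1$. If $t\le cn^2\log n$ and $M$ is a deterministic set of $m\ge n-2$ pairs, then*
$$
\mathbb P\big[|U_t\cap M|<mn^{-\gamma}\big]\le\exp\{-\Omega(mn^{-\gamma})\}.
$$

The untouched pairs give the identity its advantage over other permutations, as we show in Appendix 6.3.

**Theorem 1.** *Fix $c,\gamma$ with $0<2c<\gamma<1/2$. For all $t\le cn^2\log n$ and $k\ge2$,*
$$
\mathbb P\big[f(\sigma)\ge f(\mathrm{id})\text{ for some }\sigma\text{ moving at least }k\text{ vertices}\big]\le\exp\{-\Omega(kn^{1-2\gamma})\}.
$$

To recover Theorem 1 of [8], suppose that $5c<\alpha\le1$, and take $\gamma=5c/2$ and $k=\lceil n^\alpha\rceil$. The bound becomes $\exp\{-\Omega(n^{1+\alpha-5c})\}$. Since $1+\alpha\ge2\alpha$, this gives $\alpha$-matchability with the error bound stated there,
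$$
2\exp\{-\Omega(n^{2\alpha-5c}/\log n)\}.
$$
Taking $k=2$ gives more. For every $c<1/4$, the identity is the unique optimal permutation with probability $1-o(1)$.

The complementary result is proved in Appendix 6.4.

**Theorem 2.** *Let $n\ge2$, $\beta\in(0,1)$ and $t\ge4n^2\log n$. The probability that every optimal permutation moves at most $n^\beta$ vertices is at most*
$$
n^{-2}+\frac1{(n-\lfloor n^\beta\rfloor)!}\ \le\ n^{-2}+(2n^\beta)^{1-n/(2n^\beta+1)}.
$$
*In particular, $A_0$ and $A_t$ are $\beta$-anonymized.*

The right-hand side is the bound in Theorem 2 of [8].

A graph that can still be matched to its initial state has not mixed. This observation, together with the covering estimate behind Theorem 2, gives the order of the mixing time $t_m^\circ$ (Appendix 6.5).

**Corollary 1.** $\ (\tfrac14-o(1))\,n^2\log n\le t_m^\circ\le(2+o(1))\,n^2\log n$.

## 4 Local Anonymization Before Mixing in Block Models

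Now let $A_0$ be drawn from the SBM with $K\ge2$ communities.

**Definition 4 (Block edgelighter walk).** At each step, the walker keeps its community with probability $1/2$ and otherwise chooses one of the other communities uniformly. It then moves to a uniform vertex of the chosen community.

1. A step between distinct vertices of one community replaces the state of that pair by a fresh $\operatorname{Bern}(q)$ variable.
2. A step between two communities performs a *swap* in the block joining them. A uniform edge and an independent uniform non-edge of that block exchange states.

If a block has no edge or no non-edge, a swap leaves it unchanged. The starting vertex is arbitrary.

Swaps preserve the edge counts between communities. As in [8], the mixing time $t_m^\bullet$ refers to the chain with these counts held fixed. Let $\mathcal E_{t,\beta}$ be the event that every optimal permutation for $(A_0,A_t)$ moves at most $n_1^\beta$ vertices of $V_1$. The following is proved in Appendix 6.6.

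**Theorem 3.** *Fix $K\ge2$, $b>0$ and $q,\beta,a_1,a_2\in(0,1)$. Suppose that*
$$
n_1=\Theta(n^{a_1}),\qquad n_1n_j\Lambda_{1,j}\le bn^{a_2}\quad\text{for all }j\ne1.
$$
*Put $a=\max(2a_1,a_2)<2$. Then, for all $t\ge2$,*
$$
\mathbb P(\mathcal E_{t,\beta})\le\frac1{(n_1-\lfloor n_1^\beta\rfloor)!}+e^{-\Omega(n^{a_2})}+n^2e^{-\Omega(t/n^a)}.
$$
*Moreover, $t_m^\bullet\ge\frac12\binom{n^*}2$, where $n^*=\max_in_i$.*

Thus $V_1$ is $\beta$-anonymized after $O(n^a\log n)$ steps, whereas mixing takes $\Omega(n^2)$ steps when $n^*=\Omega(n)$.

Theorem 3 of [8] assumes these hypotheses, among others, with $a_1<a_2$. It considers the time $N=n^{1+a_2}\log^{3/2}n$. Then $a<1+a_2$, so our bound gives
$$
\mathbb P(\mathcal E_{N,\beta})\le\exp\{-n^{\Omega(1)}\}.
$$
This implies the bound in [8], which is a sum of nonnegative terms, one of them of the order of a fixed negative power of $n$.

## 5 Conclusion and Discussion

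The proofs need little information about the walker's path: which pairs it has missed, and how often it has stepped between two communities. Everything else follows from independence and symmetry.

Li et al. conjecture that the matchability transition occurs when the edge correlation is of order $\sqrt{\log n/n}$. Heuristically the correlation is $e^{-2t/n^2}$, which suggests that the constant $1/4$ reached by Theorem 1 is best possible. We do not prove that converse here.

## 6 Appendix

Chernoff's bound [7, Theorems 2.1 and 2.8] states that a sum $X$ of independent indicators satisfies
$$
\mathbb P[|X-\mathbb EX|\ge x]\le2\exp\{-x^2/(2\mathbb EX+2x/3)\}\qquad(x>0).
$$
Suppose instead that the indicators can be split into at most three classes, with mutual independence inside each class. Applying the bound to each class with deviation $x/3$ gives
$$
\mathbb P[|X-\mathbb EX|\ge x]\le6e^{-x^2/(27\mu)}\qquad\text{whenever }\mathbb EX\le\mu\text{ and }0<x\le\mu. \tag{1}
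$$

### 6.1 Proof of Lemma 1

Choose an optimal $\sigma$ for $(A,B)$ by a fixed rule. Let $\pi$ be an independent uniform permutation of $S$, extended by the identity. Then $\pi\sigma$ is optimal for $(A,B^\pi)$, which has the law of $(A,B)$. It therefore suffices to bound the probability that $\pi\sigma$ fixes at least $s-r$ vertices of $S$.

Given $\sigma$, requiring $\pi\sigma$ to fix a specified set of $s-r$ vertices of $S$ prescribes $\pi^{-1}$ on that set. This has probability at most $r!/s!$. A union bound gives
$$
\binom sr\frac{r!}{s!}=\frac1{(s-r)!}.\qquad\blacksquare
$$

### 6.2 Proof of Lemma 2

Since $\gamma>2c$, we can fix a small $\varepsilon>0$ with
$$
\theta:=1-e^{-\gamma\varepsilon}>2c\varepsilon.
$$
Cover the first $t$ steps by $J=\lfloor\varepsilon^{-1}\log n\rfloor$ consecutive windows, each of $\ell=\lceil cn^2\log n/J\rceil=(c\varepsilon+o(1))n^2$ steps. For a given window, let $R$ be the set of pairs of $M$ still uncrossed when it begins. Call the window *bad* if more than $\theta|R|$ of its steps cross a pair of $R$.

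Condition on the path before the window, and suppose that $|R|\ge mn^{-\gamma}$. This lower bound is $\Omega(n^{1-\gamma})$. Let $X$ count the steps of the window that cross a pair of $R$. Every step but the first joins two fresh uniform vertices, so
$$
\mathbb EX\le1+2\ell|R|/n^2=(2c\varepsilon+o(1))|R|.
$$
Steps of the same parity use disjoint variables $L_s$ and are therefore independent. By (1) with $\mu=|R|$ and $x=\theta|R|-\mathbb EX=\Omega(|R|)$, the window is bad with probability at most $\exp\{-\Omega(mn^{-\gamma})\}$.

If none of the first $j\le J$ windows is bad, at least $me^{-\gamma\varepsilon j}\ge mn^{-\gamma}$ pairs of $M$ remain uncrossed after them. Summing over the possible first bad window gives
$$
\mathbb P\big[|U_t\cap M|<mn^{-\gamma}\big]\le J\exp\{-\Omega(mn^{-\gamma})\}.
$$
The factor $J=O(\log n)$ is absorbed into the exponent. $\blacksquare$

### 6.3 Proof of Theorem 1

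Write $A=A_0$ and $B=A_t$. Fix $\sigma$ moving $j\ge2$ vertices, let $M$ be the set of pairs it moves, and put $m=|M|$. If $\sigma(v)\ne v$ and $w\notin\{v,\sigma(v)\}$, then $\{v,w\}\in M$. Hence $m\ge j(n-2)/2$. We have $f(\mathrm{id})-f(\sigma)=X-Y$, where
$$
X=\sum_{e\in M}A_eB_e,\qquad Y=\sum_{e\in M}A_eB_{\sigma(e)}.
$$

Condition on a path with $|U_t\cap M|\ge mn^{-\gamma}$. The vectors $(A_e,B_e)$ are now independent. On $U_t$ we have $B_e=A_e$, and elsewhere $B_e$ is independent of $A_e$. Since $\sigma$ permutes $M$ without fixed points, $\mathbb EY=p\sum_{e\in M}\mathbb EB_e$. Thus
$$
\mathbb EX-\mathbb EY=\sum_{e\in M}\operatorname{Cov}(A_e,B_e)=p(1-p)|U_t\cap M|.
$$
So $Y\ge X$ forces $X$ or $Y$ to deviate from its mean by at least $x=p(1-p)mn^{-\gamma}/2$.

The terms of $X$ are independent. For $Y$, color the cycles of $\sigma$ on $M$ with three colors so that $e$ and $\sigma(e)$ always differ in color. Terms of one color involve disjoint sets $\{e,\sigma(e)\}$, so they are independent. Apply (1) to both sums with $\mu=m$, and use Lemma 2 for the excluded paths:
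$$
\mathbb P[f(\sigma)\ge f(\mathrm{id})]\le12e^{-x^2/(27m)}+e^{-\Omega(mn^{-\gamma})}\le e^{-\Omega(jn^{1-2\gamma})}.
$$
At most $n^j$ permutations move $j$ vertices. Since $n^{1-2\gamma}\gg\log n$, a union bound gives
$$
\sum_{j\ge k}n^je^{-\Omega(jn^{1-2\gamma})}\le e^{-\Omega(kn^{1-2\gamma})}.\qquad\blacksquare
$$

### 6.4 Proof of Theorem 2

The even-numbered steps are independent, and each crosses a given pair with probability $2/n^2$. From any starting vertex, therefore,
$$
\mathbb P[U_t\ne\emptyset]\le\binom n2(1-2/n^2)^{\lfloor t/2\rfloor}\le n^2e^{-t/n^2}. \tag{2}
$$
This is at most $n^{-2}$ when $t\ge4n^2\log n$. Given $U_t=\emptyset$, the graph $A_t$ is $\operatorname{ER}(n,q)$ and independent of $A_0$. Lemma 1 with $S=V$ and $r=\lfloor n^\beta\rfloor$ gives the first bound.

It remains to compare the two bounds. Put $y=2n^\beta$. If $n\le y+1$, then $y^{1-n/(y+1)}\ge1$ and there is nothing to prove. Otherwise, since $2\le2r\le y\le(r+1)^2$,
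$$
(n-r)!\ge(r+1)^{n-2r}\ge y^{(n-y)/2}\ge y^{n/(y+1)-1}.\qquad\blacksquare
$$

### 6.5 Proof of Corollary 1

Start from any state. Given $U_{t-1}=\emptyset$, the position $L_t$ is uniform and $A_t$ is an independent $\operatorname{ER}(n,q)$ graph. By (2), the chain is within $n^2e^{-(t-1)/n^2}$ of this product law. This identifies the stationary law and proves the upper bound.

At $t=t_m^\circ$, the law of $(A_0,A_t)$ is within $1/4$ of that of $A_0$ together with an independent $\operatorname{ER}(n,q)$ graph. By Lemma 1 with $S=V$ and $r=0$, the identity is then the unique optimum with probability at most $1/4+1/n!$. Theorem 1 with $k=2$ therefore forces $t_m^\circ>cn^2\log n$ for every fixed $c<1/4$ and large $n$. $\blacksquare$

### 6.6 Proof of Theorem 3

**Swaps.** Consider a block with $D\ge3$ pairs and $m\le h$ edges, where $h\ge1$. We claim that after $s$ swaps its edge set is within total variation distance
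$$
h\big(1-\tfrac1{2h}\big)^s \tag{3}
$$
of a uniform $m$-subset. This is trivial if $m\in\{0,D\}$, so assume $0<m<D$.

The transition matrix is symmetric, so the uniform law is stationary. Any two $m$-subsets are joined by at most $m$ swaps. By the triangle inequality, it suffices to couple chains started one swap apart so that they differ at time $s$ with probability at most $(1-1/(2h))^s$.

Write the starting sets as $H_0$ and $\tau H_0$, where $\tau$ transposes two pairs $e,e'$. Run $H_s$ and $\tau H_s$ until they agree, and then move them together. While they differ, $H_s$ contains exactly one of $e,e'$. They meet as soon as a swap involves exactly one of these two pairs. At each swap this has probability
$$
\frac{(m-1)+(D-m-1)}{m(D-m)}\ge\frac{D-2}{m(D-1)}\ge\frac1{2h},
$$
which proves (3).

**The path.** Set $h=2bn^{a_2}$ and $\delta=(2K)^{-2}$. From any position, the walker next lands in any specified community with probability at least $1/(2K)$, at a uniform vertex of it. Divide time into $\lfloor t/2\rfloor$ rounds of two steps. Whatever the past, a round crosses a specified pair inside $V_1$ with probability at least $\delta/n_1^2$. Likewise, it contains a step from $V_1$ to a specified $V_j$ with probability at least $\delta$.

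Let $\mathcal U$ be the event that some pair inside $V_1$ is uncrossed at time $t$. For $j\neq1$, let $s_j$ count the swaps in block $(1,j)$ up to time $t$. Conditioning round by round gives
$$
\mathbb P(\mathcal U)\le n_1^2\Big(1-\frac\delta{n_1^2}\Big)^{\lfloor t/2\rfloor},
\qquad
\mathbb E\Big[\Big(1-\frac1{2h}\Big)^{s_j}\Big]\le\Big(1-\frac\delta{2h}\Big)^{\lfloor t/2\rfloor}. \tag{4}
$$

**Anonymization.** For $j\ne1$, let $m_j$ be the number of edges of $A_0$ in block $(1,j)$. Its mean is at most $h/2$, so (1) gives $\mathbb P[m_j>h]\le6e^{-h/54}$.

Form $\widetilde A$ from $A_t$ by independently replacing block $(1,1)$ with an $\operatorname{ER}(n_1,q)$ graph and each block $(1,j)$, $j\neq1$, with a uniform set of $m_j$ edges. The laws of the new blocks are invariant under permutations of $V_1$, and such permutations fix all other pairs. Hence $(A_0,\widetilde A)$ satisfies the hypothesis of Lemma 1 with $S=V_1$.

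Given $A_0$ and the path, the blocks of $A_t$ are independent, because each step updates a single block using fresh randomness. Outside $\mathcal U$, block $(1,1)$ already has the law of its replacement. If $m_j\le h$, then (3) applies to block $(1,j)$ with $s=s_j$. Summing over blocks and averaging, the total variation distance between the laws of $(A_0,A_t)$ and $(A_0,\widetilde A)$ is at most
$$
6Ke^{-h/54}+\mathbb P(\mathcal U)+h\sum_{j\ne1}\mathbb E\Big[\Big(1-\frac1{2h}\Big)^{s_j}\Big].
$$
Both $n_1^2$ and $h$ are $O(n^a)$. By (4), this distance is at most $e^{-\Omega(n^{a_2})}+n^2e^{-\Omega(t/n^a)}$. Adding the bound of Lemma 1 with $r=\lfloor n_1^\beta\rfloor$ proves the estimate for $\mathbb P(\mathcal E_{t,\beta})$.

**Mixing.** Take two starting states that agree except that the largest community is empty in one and complete in the other. Each step changes at most one pair inside that community. While $2t<\binom{n^*}2$, the two laws at time $t$ therefore have disjoint supports, so one of them is at distance at least $1/2$ from stationarity. Hence $t_m^\bullet\ge\frac12\binom{n^*}2$. $\blacksquare$
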